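# A SHORT PROOF OF THE WEAK SHARPNESS AND FINITE CONVERGENCE THEOREMS FOR MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of two theorems of Nguyen and Qin on mixed variational inequalities in a Hilbert space, with a continuous convex term and a nonempty closed convex solution set. The first characterizes weak sharpness by an error bound and by directional derivatives. The second shows that an inexact proximal point method terminates finitely if the solution set is weakly sharp, the proximal parameters stay away from zero, the steps and errors tend to zero, and one of six further conditions holds. Both follow from a description, by half-spaces, of the set that defines weak sharpness.

**Keywords.** Finite termination; Metric projection; Mixed variational inequality; Weak sharpness.

**2020 Mathematics Subject Classification.** 49J40, 90C33.

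## 1. INTRODUCTION

A convex program has weak sharp minima when its objective grows at least linearly with the distance to the solution set. Burke and Ferris [4] expressed this property through subdifferentials, tangent cones and normal cones, and Burke and Deng [3] extended the theory to normed spaces. Patriksson [9] and Marcotte and Zhu [6] carried the geometric condition over to variational inequalities. Its consequences for finite termination have been studied, among other places, in [1, 6, 7, 13, 14] and, for equilibrium problems, in [12].

For mixed variational inequalities, Huang and He [5] treated weak sharpness through gap functions. Nguyen and Qin [8] proposed another definition and obtained two main results: a characterization free of gap functions [8, Theorem 3.1], and a finite convergence theorem for an inexact proximal point method under six alternative hypotheses [8, Theorem 3.2]. Their proof of the first, like the closely related proof of Al-Homidan, Ansari and Nguyen [1] for ordinary variational inequalities, rests on a distance-to-hyperplane estimate from [6]. It ends with a comparison of support functions and the removal of a closure. Their proof of the second consists of four separate chains of estimates.

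The purpose of this note is to prove both theorems, with no added hypothesis, by a simpler route. Weak sharpness asks that certain vectors be interior points of a set $W$, and we describe $W$ itself by linear inequalities. Neither the operator nor the sharpness constant appears in this description, so no lower estimate of a distance is needed. The characterization theorem then says that a ball lies in an intersection of half-spaces exactly when it lies in each of them. Finite convergence takes one argument for all six cases: each iterate that is not a solution yields a vector outside $\operatorname{int}W$, while such vectors must cluster at a point of $\operatorname{int}W$.

Section 2 fixes the notation and lists the three textbook facts that are used. Section 3 contains the proofs, with remarks on the origin of their ingredients.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space, $X\subset H$ a closed convex set, $F:H\to H$ a mapping and $\theta:H\to\mathbb R$ a continuous convex function. The mixed variational inequality asks for $x^*\in X$ with

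$$\langle F(x^*),x-x^*\rangle+\theta(x)-\theta(x^*)\ge0,\qquad\forall x\in X. \tag{2.1}$$

As in [8], its solution set $X^*$ is assumed throughout to be nonempty, closed and convex. We write $P$ for the metric projection onto $X^*$, so that $d(x,X^*)=\|x-Px\|$. The mapping $F$ is *monotone on $X$* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in X$. It is *continuous on $X^*$* if it is continuous at each point of $X^*$.

The polar of $C\subset H$ is $C^\circ=\{y:\langle y,x\rangle\le0\ \ \forall x\in C\}$. For $z\in X^*$, put

$$T_X(z)=\operatorname{cl}\bigcup_{\lambda>0}\frac{X-z}{\lambda},\qquad N_{X^*}(z)=(X^*-z)^\circ,\qquad K(z)=T_X(z)\cap N_{X^*}(z).$$

These are convex cones containing $0$. For a convex function $g:H\to\mathbb R$, the subdifferential and the directional derivative are

$$\partial g(z)=\{\zeta:\langle\zeta,y\rangle\le g(z+y)-g(z)\ \ \forall y\in H\},\qquad g'(z,v)=\lim_{t\downarrow0}\frac{g(z+tv)-g(z)}{t}.$$

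We use the following facts; see [2] for the first two and [11, Theorem 3.4] for the third.

**(F1)** The projection $P$ is nonexpansive. For $z\in X^*$, one has $Px=z$ if and only if $x-z\in N_{X^*}(z)$.

**(F2)** A continuous convex function $g:H\to\mathbb R$ is locally Lipschitz. Its directional derivatives exist and satisfy $g'(z,v)\le g(z+v)-g(z)$.

**(F3)** If $U$ and $C$ are disjoint nonempty convex subsets of a real Hilbert space and $U$ is open, then some continuous linear functional $\ell$ satisfies $\ell(p)<\ell(q)$ for all $p\in U$ and $q\in C$.

## 3. MAIN RESULTS

Set

$$W=\bigcap_{z\in X^*}\big(\partial\theta(z)+K(z)^\circ\big).$$

**Definition 3.1** ([8]). The set $X^*$ is *weakly sharp* if $-F(\bar x)\in\operatorname{int}W$ for every $\bar x\in X^*$.

Both theorems come from the following description of $W$.

**Lemma 3.1.** *For $u\in H$, the following are equivalent:*

(A) *$u\in W$;*

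(B) *$\langle u,x-Px\rangle\le\theta(x)-\theta(Px)$ for all $x\in X$;*

(C) *$\langle u,v\rangle\le\theta'(z,v)$ for all $z\in X^*$ and $v\in K(z)$.*

*Proof.* With $g=\theta-\langle u,\cdot\rangle$, the three conditions read, respectively,

$$0\in\partial g(z)+K(z)^\circ,\qquad g(Px)\le g(x),\qquad g'(z,v)\ge0.$$

(A) ⇒ (B): Let $x\in X$ and $z=Px$. Then $x-z\in K(z)$ by (F1). Choose $\zeta\in\partial g(z)$ with $-\zeta\in K(z)^\circ$. Then $g(x)-g(z)\ge\langle\zeta,x-z\rangle\ge0$.

(B) ⇒ (C): Let $z\in X^*$ and $v\in K(z)$, and let $L$ be a Lipschitz constant of $g$ near $z$. Take $w\in\bigcup_{\lambda>0}(X-z)/\lambda$, so that $z+tw\in X$ for small $t>0$. By (F1), $P(z+tv)=z$, and hence $\|P(z+tw)-z\|\le t\|w-v\|$. For small $t>0$ it follows that

$$g(z+tv)+Lt\|w-v\|\ \ge\ g(z+tw)\ \ge\ g(P(z+tw))\ \ge\ g(z)-Lt\|w-v\|.$$

Thus $g'(z,v)\ge-2L\|w-v\|$. Since $v\in T_X(z)$, we may let $w\to v$.

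(C) ⇒ (A): Let $z\in X^*$. By (F2), $g(z+v)\ge g(z)$ for all $v\in K(z)$. So the open convex set $U=\{(y,s)\in H\times\mathbb R:s>g(z+y)-g(z)\}$ misses $K(z)\times\{0\}$. By (F3), there are $\zeta\in H$ and $c\in\mathbb R$ with

$$\langle\zeta,y\rangle-cs<\langle\zeta,v\rangle,\qquad\forall (y,s)\in U,\ v\in K(z).$$

Taking $(y,s)=(0,1)$ and $v=0$ gives $c>0$, and we rescale to $c=1$. Then $\langle\zeta,y-v\rangle\le g(z+y)-g(z)$ for all $y\in H$ and $v\in K(z)$. The case $v=0$ says that $\zeta\in\partial g(z)$, and the case $y=0$ says that $-\zeta\in K(z)^\circ$. □

**Theorem 3.1** ([8, Theorem 3.1]). *Under the standing assumptions of Section 2, the following are equivalent:*

(a) *$X^*$ is weakly sharp.*

(b) *Every $\bar x\in X^*$ admits $\alpha>0$ such that*

$$\alpha\,d(x,X^*)\le\langle F(\bar x),x-Px\rangle+\theta(x)-\theta(Px),\qquad\forall x\in X. \tag{3.1}$$

(c) *Every $\bar x\in X^*$ admits $\alpha>0$ such that*

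$$\alpha\|v\|\le\langle F(\bar x),v\rangle+\theta'(z,v),\qquad\forall z\in X^*,\ v\in K(z). \tag{3.2}$$

*Proof.* Fix $\bar x\in X^*$ and $\alpha>0$, and let $D$ be the closed ball with center $-F(\bar x)$ and radius $\alpha$. For every $v\in H$,

$$\max_{u\in D}\langle u,v\rangle=\alpha\|v\|-\langle F(\bar x),v\rangle.$$

Hence (3.1) says that every $u\in D$ satisfies (B), and (3.2) says that every $u\in D$ satisfies (C). By Lemma 3.1, each is equivalent to $D\subset W$. This inclusion holds for some $\alpha>0$ exactly when $-F(\bar x)\in\operatorname{int}W$. □

**Remark 3.1.** The proof shows that the same constants $\alpha$ work in (3.1) and (3.2). For $F=0$, these characterizations go back to [4]; see also [3]. The step (C) ⇒ (A) is the classical separation proof of the optimality condition for a convex program. The idea of combining $P(z+tv)=z$ with nonexpansiveness appears in [1], where it accompanies the hyperplane estimate. Lemma 3.1 makes that estimate unnecessary.

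The auxiliary direction $w$ in (B) ⇒ (C) is needed because $z+tv$ may lie outside $X$. In [8], inequality (3.1) is applied directly at $z+tv$. The argument above closes this gap for Theorem 3.1. The next example shows that the gap cannot be closed for the variant [8, Corollary 3.2], in which $F(\bar x)$ is replaced by $F(Px)$ in (3.1) and by $F(z)$ in (3.2).

**Example 3.1.** Let $X=\{(s,y)\in\mathbb R^2:y\ge0,\ y^2\le s\le1\}$ and $\theta=0$. Let $F(0)=0$ and $F(x)=(0,1)$ for $x\ne0$. Then $X^*=[0,1]\times\{0\}$, and the only point of $X$ that projects to $0$ is $0$ itself. Therefore $\langle F(Px),x-Px\rangle=d(x,X^*)$ for all $x\in X$. However, $v=(0,1)$ belongs to $K(0)$ and $\langle F(0),v\rangle=0$.

When $F$ is constant on $X^*$, that corollary coincides with Theorem 3.1. This is the only case used in the finite convergence theorem of [8], to which we now turn.

Given $x_1\in H$, parameters $\lambda_k>0$ and errors $e_k\in H$, the inexact proximal point method chooses $x_{k+1}\in X$ such that

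$$\langle F(x_{k+1})+\lambda_k^{-1}(x_{k+1}-x_k+e_k),\,x-x_{k+1}\rangle+\theta(x)-\theta(x_{k+1})\ge0,\qquad\forall x\in X. \tag{3.3}$$

All limits below are in norm.

**Theorem 3.2** ([8, Theorem 3.2]). *Under the standing assumptions of Section 2, let $X^*$ be weakly sharp and let $\{x_k\}$ be generated by (3.3), with $\liminf_k\lambda_k>0$, $x_{k+1}-x_k\to0$ and $e_k\to0$. Suppose that one of the following holds:*

(i) *$F$ is monotone on $X$ and constant on $X^*$;*

(ii) *$\dim H<\infty$, $F$ is monotone on $X$ and continuous on $X^*$, and $\{Px_k\}$ is bounded;*

(iii) *$F$ is monotone on $X$ and continuous on $X^*$, and $\{Px_k\}$ converges to a point of $X^*$;*

(iv) *$\dim H<\infty$, $F$ is continuous on $X^*$, and $\{x_k\}$ is bounded with all its cluster points in $X^*$;*

(v) *$F$ is continuous on $X^*$, and $\{x_k\}$ converges to a point of $X^*$;*

(vi) *$F$ is uniformly continuous on $X$ and constant on $X^*$, and $d(x_k,X^*)\to0$.*

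*Then $x_k\in X^*$ for all sufficiently large $k$.*

*Proof.* For $k\ge2$, put $r_k=\lambda_{k-1}^{-1}(x_{k-1}-x_k-e_{k-1})$, so that $r_k\to0$. Let $y_k=Px_k$ in cases (i)–(iii) and $y_k=x_k$ in cases (iv)–(vi), and set $u_k=r_k-F(y_k)$. Test the inequality that defines $x_k$ at $x=Px_k$, and use monotonicity in cases (i)–(iii). This gives

$$\theta(x_k)-\theta(Px_k)\le\langle r_k-F(x_k),x_k-Px_k\rangle\le\langle u_k,x_k-Px_k\rangle.$$

If $x_k\notin X^*$, then for every $\varepsilon>0$ the vector $u_k+\varepsilon(x_k-Px_k)$ violates (B) at $x=x_k$. By Lemma 3.1, $u_k\notin\operatorname{int}W$.

Suppose that $x_k\notin X^*$ for infinitely many $k$. Along a subsequence of these indices, $F(y_k)\to F(\bar x)$ for some $\bar x\in X^*$. Indeed, in (i) and (vi), $F(Px_k)$ is constant and $F(y_k)-F(Px_k)\to0$. In (ii)–(v), a subsequence of these $y_k$ converges to a point $\bar x\in X^*$, where $F$ is continuous. Along the subsequence, $u_k\to-F(\bar x)\in\operatorname{int}W$, which is a contradiction. □

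**Remark 3.2.** This proof does not use Theorem 3.1. It needs only the implication (A) ⇒ (B), which requires neither continuity nor convexity of $\theta$. The algorithm enters only through the residuals $r_k$. Thus, if $X^*$ is weakly sharp and one of (i)–(vi) holds, the conclusion is valid for any sequence in which $x_k$ solves (2.1) with $F-r_k$ in place of $F$, where $r_k\to0$.

**Remark 3.3.** Deriving finite termination from an interiority condition is an old idea, found in Rockafellar [10] and, for weakly sharp variational inequalities, in [6, Section 5]. The use of $\{Px_k\}$ for monotone operators comes from Matsushita and Xu [7]. Termination without monotonicity was obtained by Zhou and Wang [14]. In finite dimensions, Wang, Zhao, Song and Hu [12] unify several termination criteria through their notion of augmented weak sharpness, and their Proposition 5 also works with cluster points of operator values. The contribution of this note is the reduction of both theorems of [8] to Lemma 3.1, together with the direct proof of that lemma.
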